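\documentclass{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist{noitemsep}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Data Sharing by Many Firms with a Generative AI Competitor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A content firm may give data to a competing GenAI platform in order to keep the platform from buying data from experts. Taitler, Madmon, Tennenholtz and Ben-Porat solved this game for one firm and a bilinear traffic function. We extend their theorem to any number of firms with disjoint datasets and arbitrary sizes, rewards and prices. Our result holds for a nonparametric class of traffic functions, in which the platform buys all or nothing and a purchase costs the firms a fraction of their traffic that is convex in the data they withheld. We list all pure subgame perfect equilibria and determine exactly when there are none, which can happen with only two firms. In that case we construct an equilibrium in which a single firm randomizes between two sharing levels and all other firms act deterministically. This conclusion fails without convexity. For the original traffic function, we also find a sharp bound on the heterogeneity that guarantees a pure equilibrium, and we show that, with common rewards and prices, paying to share can survive arbitrary fragmentation of the market exactly when expert data costs more than half of the platform's reward.
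\end{abstract}

\section{Introduction}

Generative AI (GenAI) platforms compete for users with the publishers whose content they need. They also have an outside option, since they can hire experts to produce similar content. Taitler, Madmon, Tennenholtz and Ben-Porat \cite{tmtb} showed that this option changes a publisher's incentives. Shared data lowers the value of expert data, so a firm may share, and even pay to share, in order to keep part of its audience. Their main theorem says that, under a regularity condition on prices, the equilibrium has one of two forms. Either the firm shares just enough to \emph{deter} the platform from hiring experts, or it accepts that the platform will \emph{complete} its dataset and optimizes accordingly.

Consider now a platform that faces a whole industry of publishers. Its decision to hire experts depends on the total amount of content that it receives. Deterrence then protects every publisher, while each would like the others to supply the data. Publishers also differ in size, in the value of their traffic, and in the terms of their contracts.

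This setting is left as future work in \cite{tmtb}, and it raises several questions. Which divisions of the burden of deterrence are stable? Do the two equilibrium forms still cover every instance? Will a small firm ever pay to share? The difficulty is that each firm's payoff jumps at a point that depends on the other firms' actions, and is not quasiconcave. Even the existence of an equilibrium needs an argument.

\paragraph{Our Contribution}
We solve the game for $n$ heterogeneous firms that own disjoint datasets. We allow every \emph{admissible} traffic function (Definition~\ref{def:adm}): roughly, GenAI buys all or nothing, and the fraction of traffic that the firms lose to a purchase is increasing and convex in the amount bought. This class contains the entire overlap family solved in \cite{tmtb}. Prices are unrestricted.

\begin{theorem}[informal version of Theorem~\ref{thm:main}]
For every number of firms and every admissible traffic function, the game has a subgame perfect equilibrium (SPE) of one of the following forms.
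\begin{itemize}
\item GenAI buys no expert data, and each firm keeps at least an explicit amount of its own data.
\item GenAI completes its dataset, and the firms play the unique profile that is an equilibrium under forced completion.
\item One firm randomizes between two sharing levels, of which one deters GenAI and the other does not. All other firms act deterministically.
\end{itemize}
We describe all pure SPEs, and two explicit inequalities tell exactly when the third form is needed.
\end{theorem}

The theorem of \cite{tmtb} is the case of one firm and bilinear traffic, where the third form is never needed. We draw several consequences, stated here for the traffic function $(1-\alpha)(1-x)$ and an expert cost below GenAI's reward.
\begin{itemize}
\item \textbf{Costly Data Sharing (Proposition~\ref{prop:costly}).} With common rewards and prices, paying to share can survive arbitrary fragmentation exactly when the expert cost exceeds half of GenAI's reward.
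\item \textbf{Pareto-Improving Data Sharing (Proposition~\ref{prop:pareto}).} When deterrence and completion equilibria coexist, every firm weakly prefers every deterrence equilibrium.
\item \textbf{Data Pricing (Proposition~\ref{prop:price}).} With identical firms, the boundary price of \cite{tmtb} splits into two prices, which we compute.
\item \textbf{Heterogeneity (Proposition~\ref{prop:two}).} A pure SPE exists if an explicit index varies across firms by a factor of at most $2$. The constant is best possible for every $n\ge2$.
\end{itemize}
Proposition~\ref{prop:convex} shows that the convexity in our main theorem cannot be dropped. Appendix~\ref{app:traffic} gives weaker conclusions for several platforms, private expert costs and diminishing returns.

\paragraph{Related Work}
The model and its two pure equilibrium forms are due to \cite{tmtb}. Other work studies several creators who decide whether to contribute to a GenAI system, under revenue sharing \cite{keinan}, compensation for training data \cite{luo}, or alternative property rights \cite{achim}. Data exchange among competitors is studied in \cite{tsoy,colin}. To our knowledge, none of these papers treats joint deterrence of a platform's outside data purchases.

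Sharing knowledge to discourage a rival's own investment goes back to Gallini \cite{gallini}. The closest classical model is that of Gilbert and Vives \cite{gilbert}, in which identical Cournot incumbents deter an entrant. A continuum of deterring equilibria, possibly coexisting with an accommodating one, already appears there. Kovenock and Roy \cite{kovenock} show that the deterring equilibrium can be Pareto superior, and Ju and Yoo \cite{ju} study randomized deterrence by heterogeneous incumbents in license auctions.

Our first stage is a Cournot game with capacities, unequal costs and discontinuous demand. We use the standard device of expressing best responses in terms of the aggregate \cite{selten,novshek}. Novshek \cite{novshek} shows that unequal costs can destroy pure Cournot equilibria, and his existence theorem does not allow our jump. General theorems on discontinuous games \cite{reny,monteiro} supply a mixed equilibrium but do not describe it. Equilibria in which one firm mixes over two actions against a pure rival are known in other models, such as Krishna's price duopoly with a quota \cite{krishna}. Our main technical step is to show that one randomizing firm suffices here, however many heterogeneous firms there are.

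\section{Model}

\paragraph{Overview}
There are $n\ge1$ content firms and one platform, \emph{GenAI}. The firms simultaneously decide how much data to share, and GenAI then decides how much expert data to buy. For $n=1$ this is the game of \cite{tmtb}.

\paragraph{Notations}
Firm $i$ owns a dataset of size $w_i>0$, where $\sum_i w_i=1$. It shares $\alpha_i\in[0,w_i]$ and \emph{withholds} $y_i=w_i-\alpha_i$. We write $\alpha=\sum_i\alpha_i$ and $Y=\sum_i y_i=1-\alpha$. Firm $i$ earns $r_i^f>0$ per unit of traffic and $m_i\in\mathbb R$ per unit of shared data, so $m_i<0$ means that it pays to share. GenAI earns $r^g>0$ per unit of traffic and pays $c>0$ per unit of expert data. We set
\[
a_i=1-\frac{m_i}{r_i^f},\qquad \kappa=\frac{c}{r^g},\qquad z_+=\max\{z,0\},
\]
and call $a_i$ the \emph{margin} of firm $i$. It is the normalized gain from withholding a unit of data when GenAI buys nothing.

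\paragraph{Timing and Utilities}
After observing the firms' actions, GenAI buys $x\in[0,Y]$. The firms together receive traffic $T(\alpha,x)\in[0,1]$, and the utilities are
\[
U_i=\frac{y_i}{Y}\,T(\alpha,x)\,r_i^f+m_i\alpha_i,\qquad
V=\bigl(1-T(\alpha,x)\bigr)r^g-cx-\sum_i m_i\alpha_i .
\]
The first term of $U_i$ is zero when $Y=0$.

\paragraph{Solution Concept}
We study SPEs in which GenAI breaks ties toward the smallest $x$, as in \cite{tmtb}. This fixes GenAI's strategy, so we identify an SPE with the firms' strategies. An SPE is \emph{pure} if no firm randomizes.

\paragraph{Traffic Function}
The \emph{baseline} traffic function is $T(\alpha,x)=(1-\alpha)(1-x)$. Under it, firm $i$ receives $y_i(1-x)$: a user visits the owner of the item she wants exactly when GenAI lacks that item. We work with a larger class.

\begin{definition}\label{def:adm}
A traffic function is \textbf{admissible} if there is a strictly increasing, convex, continuously differentiable $\lambda:[0,1]\to[0,1]$ such that
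\begin{equation}\label{eq:chord}
T(1-Y,x)\ge Y-x\lambda(Y)\qquad(0\le x\le Y\le1),
\end{equation}
with equality at $x=0$ and at $x=Y$. We call $\lambda$ the \textbf{loss rate}.
\end{definition}

Thus $\lambda(Y)$ is the fraction of their traffic that the firms lose when GenAI completes its dataset. Inequality \eqref{eq:chord} is what makes GenAI buy all or nothing: where it fails, an interior purchase beats both extremes for a suitable $c$. The baseline has $\lambda(Y)=Y$. The overlap family $1-\alpha-x+\gamma\alpha x$ of \cite{tmtb}, with $\gamma\in(0,1]$, has $\lambda(Y)=1-\gamma+\gamma Y$. Every loss rate arises from some $T$, for instance by taking equality in \eqref{eq:chord}.

\paragraph{Model Assumptions}
As in \cite{tmtb}, prices are exogenous, GenAI accepts all offered data, and its total data volume is at most $1$. To accommodate several firms, we assume that their datasets are disjoint and that their traffic is divided in proportion to withheld data.

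\begin{example}\label{ex:one}
Take the baseline with $w_1=w_2=\frac12$, all rewards equal to $1$, $c=0.25$, $m_1=0.0396$ and $m_2=0.51$. GenAI buys expert data exactly when $Y>0.25$. The formulas of Section~\ref{sec:eq} give the following picture.
\begin{enumerate}
\item \textbf{Deterrence fails.} Firm 1 accepts deterrence only if it keeps at least $0.2304$, and firm 2 only if it keeps at least $0.04$. The sum exceeds $0.25$.
\item \textbf{Completion fails.} The only candidate is $y\approx(0.4769,0.0065)$. Firm 1 gains about $0.006$ by deviating and deterring GenAI alone.
\item \textbf{Equilibrium.} Firm 2 withholds $0.0196$. Firm 1 withholds $0.2304$ with probability $0.49$ and $0.4704$ with probability $0.51$.
\end{enumerate}
\end{example}

\section{Equilibrium Characterization}\label{sec:eq}

Fix an admissible traffic function. We start from the second stage. By \eqref{eq:chord}, buying $x$ raises GenAI's utility by at most $xr^g(\lambda(Y)-\kappa)$, with equality at $x=0$ and $x=Y$. Define GenAI's \emph{threshold}
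\[
K=\max\bigl(\{0\}\cup\{Y\in[0,1]:\lambda(Y)\le\kappa\}\bigr).
\]
Then GenAI buys $x=0$ if $Y\le K$ and $x=Y$ if $Y>K$. After dividing $U_i$ by $r_i^f$ and dropping a constant, firm $i$ maximizes
\begin{equation}\label{eq:u}
u_i(y)=y_i\bigl(a_i-\lambda(Y)\mathbf 1[Y>K]\bigr),\qquad y_i\in[0,w_i].
\end{equation}

Extend $\lambda$ to $[0,\infty)$ along its tangent at $1$. Firm $i$'s \emph{withholding level under forced completion} at the total $Y>0$ is
\[
b_i(Y)=\min\Bigl\{w_i,\ \frac{(a_i-\lambda(Y))_+}{\lambda'(Y)}\Bigr\},
\]
and $b_i(0)$ is its limit at $0$. These functions are continuous and nonincreasing. Hence there is a unique $Y^C\in[0,1]$ with $\sum_i b_i(Y^C)=Y^C$.

Two more numbers describe a firm's attitude to deterrence. If $a_i>0$, its \emph{switching point} $Z_i$ is the solution in $[K,\infty)$ of
\begin{equation}\label{eq:Z}
a_i(Z_i-K)=b_i(Z_i)\lambda(Z_i),
\end{equation}
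which exists and is unique by Lemma~\ref{lem:G}. If $a_i\le0$, we set $Z_i=K$. The left side of \eqref{eq:Z} is the cost of bringing the total down to $K$ alone, and the right side is the loss that this avoids. The firm's \emph{reservation level} is
\[
L_i=b_i(Z_i)-(Z_i-K).
\]
Finally, let $Z=\max_i Z_i$. For example, in the baseline with $\kappa<a_i\le w_i$ we have $Z_i=\sqrt{a_i\kappa}$ and $L_i=(\sqrt{a_i}-\sqrt\kappa)^2$.

\begin{theorem}\label{thm:main}
Let the traffic function be admissible. For every $n\ge1$ and all sizes, rewards, prices and expert costs, the following hold.
\begin{enumerate}
\item A profile $y\in\prod_i[0,w_i]$ is a pure SPE if and only if it has one of these forms:
\begin{itemize}
\item \textbf{Slack:} $Y<K$, with $y_i=w_i$ whenever $a_i>0$ and $y_i=0$ whenever $a_i<0$.
\item \textbf{Deterrence:} $Y=K$, with $y_i\ge L_i$ for all $i$ and $y_i=0$ whenever $a_i<0$.
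\item \textbf{Completion:} $y_i=b_i(Y^C)$ for all $i$, where $Y^C>K$ and $Y^C\ge Z$.
\end{itemize}
GenAI buys $x=0$ in the first two cases and $x=Y^C$ in the third.
\item There is no pure SPE if and only if
\begin{equation}\label{eq:none}
\sum_i L_i>K\qquad\text{and}\qquad Y^C<Z .
\end{equation}
\item Suppose that \eqref{eq:none} holds, and let $p$ be any firm with $Z_p=Z$. Then there are $q\in(0,1)$ and an SPE in which firm $p$ withholds $L_p$ with probability $1-q$ and $b_p(Z)$ with probability $q$, while the other firms withhold deterministic amounts that sum to $K-L_p$. GenAI buys $x=0$ in the first event and $x=Z$ in the second.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:eq}. The idea behind part 3 is as follows. Firm $p$ is willing to randomize when the others withhold exactly $K-L_p$. This is less than they would demand if deterrence were certain. But as the probability $q$ of completion approaches $1$, their total demand falls below $K-L_p$, so the two agree at some intermediate $q$. The remaining danger is that another firm shares enough to deter GenAI after both of $p$'s actions. Choosing $p$ with the largest switching point rules this out.

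To recover the theorem of \cite{tmtb}, take $n=1$ and the overlap family under their regularity condition. In their notation $K=1-R_G$ and $Y^C=1-R_F$, so deterrence and completion are their outcomes $(\alpha,x)=(R_G,0)$ and $(R_F,1-R_F)$. At prices where the firm has several optimal actions, they select one, and Theorem~\ref{thm:main} lists them all.

\section{Economic Implications of Data Sharing}\label{sec:econ}

We now ask which lessons of the single-firm game persist in a market. The proofs are in Appendix~\ref{app:omitted}.

\paragraph{Costly Data Sharing}
In the baseline with $c<r^g$, a single firm pays to share at every price in $(-r^f,0)$ \cite{tmtb}. With several firms, the answer depends on concentration.

\begin{proposition}\label{prop:costly}
Consider the baseline with $\kappa<1$.
\begin{enumerate}
\item The profile in which no firm shares is an SPE if and only if $a_i\ge\max\{1+w_i,\ w_i/(1-\kappa)\}$ for all $i$.
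\item Let all firms have the same margin $a>1$, so that all prices are negative. If $a\le\kappa/(1-\kappa)$, a deterrence SPE exists for every $n$ and all sizes. If $a>\max_i w_i+\max\{1,\ \kappa/(1-\kappa)\}$, no firm shares in any SPE, pure or mixed.
\end{enumerate}
\end{proposition}

A common margin $a>1$ therefore supports sharing in markets with arbitrarily small $\max_i w_i$ exactly when $a\le\kappa/(1-\kappa)$. Such a margin exists exactly when $c>r^g/2$.

\paragraph{Pareto-Improving Data Sharing}
Deterrence and completion equilibria can coexist. The firms disagree about how to divide the burden of deterrence, but they agree about which form is better.

\begin{proposition}\label{prop:pareto}
For any admissible traffic function, if a completion SPE exists, every firm weakly prefers every deterrence SPE to it. In the baseline with $\kappa<1$, a deterrence SPE leaves all firms and GenAI at least as well off as no sharing if and only if $\sum_i m_i\alpha_i\le0$.
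\end{proposition}

Only the net transfer matters in the second statement, so a Pareto improvement allows some firms to be paid if others pay enough.

\paragraph{Data Pricing}
A designer who sets a common price $m$ chooses the margin $a=1-m/r^f$. For identical firms, we can say exactly which prices support each form.

\begin{proposition}\label{prop:price}
Consider the baseline with $\kappa<1$, sizes $w_i=1/n$ and a common margin $a>0$. A deterrence SPE exists if and only if $a\le A_D$, and a completion SPE exists if and only if $a\ge A_C$, where
\[
A_D=\begin{cases}\kappa\bigl(1+\frac1{\sqrt n}\bigr)^2&\text{if }\kappa\le\frac1{1+\sqrt n},\\[3pt] \frac{\kappa}{1-\kappa}+\frac1n&\text{otherwise,}\end{cases}
\qquad
A_C=\begin{cases}\kappa\bigl(1+\frac1n\bigr)^2&\text{if }\kappa\le\frac n{n+1},\\[3pt] \frac1{n(1-\kappa)}&\text{otherwise.}\end{cases}
\]
\end{proposition}

For $n=1$ and $\kappa\le\frac12$, both thresholds equal $4\kappa$, which gives the boundary price $r^f(4R_G-3)$ of \cite{tmtb}. For margins in $[A_C,A_D]$, the price alone does not determine whether experts are hired.

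\section{Sensitivity Analysis}\label{sec:sens}

We examine how the equilibrium structure depends on the differences between firms and on the shape of the loss rate. The proofs are again in Appendix~\ref{app:omitted}. The first result says how far apart the margins must be before randomization becomes necessary.

\begin{proposition}\label{prop:two}
Consider the baseline with $\kappa<1$. For each firm with $a_i>\kappa$, let $\theta_i=\sqrt{a_i}-\sqrt\kappa$. If $\theta_i\le2\theta_j$ for every two such firms, a pure SPE exists, whatever the sizes. Conversely, for every $n\ge2$ and $\rho>2$, there is an instance with equal sizes, a common price and $\max_i\theta_i/\min_i\theta_i=\rho$ that has no pure SPE.
\end{proposition}

The second result shows that one randomizing firm need not suffice outside the admissible class.

\begin{proposition}\label{prop:convex}
There is an instance with two firms, whose traffic function satisfies all of Definition~\ref{def:adm} except the convexity of $\lambda$, in which both firms randomize in every SPE.
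\end{proposition}

\section{Conclusions and Future Work}

With several firms, the two equilibrium forms of \cite{tmtb} can coexist, and both can fail. For admissible traffic functions we determined when each occurs, and showed that the gap between them is always filled by an equilibrium in which one firm randomizes between two actions.

We have not classified all mixed equilibria. For several platforms or private costs, Appendix~\ref{app:traffic} describes the pure equilibria and proves that a mixed one exists, but gives no bound on how many firms must randomize. Overlapping datasets and negotiated prices also remain open.

\begin{thebibliography}{99}
\bibitem{achim} P. Achim. Learning to compete: Intellectual property and generative AI. arXiv:2612.15389, 2026.
\bibitem{berry} S. Berry. Estimation of a model of entry in the airline industry. \emph{Econometrica}, 60, 1992.
\bibitem{colin} M. Colin-Mourre, F. Garrido-Lucero, and P. Loiseau. Pareto-optimal and strategyproof data-sharing between competitors. arXiv:2611.26108, 2026.
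\bibitem{gallini} N. Gallini. Deterrence by market sharing: A strategic incentive for licensing. \emph{American Economic Review}, 74, 1984.
\bibitem{gilbert} R. Gilbert and X. Vives. Entry deterrence and the free rider problem. \emph{Review of Economic Studies}, 53, 1986.
\bibitem{ju} B.-G. Ju and S. H. Yoo. Entry deterrence and free riding in license auctions: Incumbent heterogeneity and monotonicity. \emph{B.E. Journal of Theoretical Economics}, 2021.
\bibitem{keinan} G. Keinan and O. Ben-Porat. Strategic content creation with GenAI: To share or not to share? arXiv:2505.16358, 2025.
\bibitem{kovenock} D. Kovenock and S. Roy. Free riding in noncooperative entry deterrence with differentiated products. \emph{Southern Economic Journal}, 72, 2005.
\bibitem{krishna} K. Krishna. Trade restrictions as facilitating practices. \emph{Journal of International Economics}, 26, 1989.
\bibitem{luo} L. Luo, E. Manzoor, N. Yang, and F. Yao. Paying creators for training data can increase AI displacement. arXiv:2611.20204, 2026.
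\bibitem{monderer} D. Monderer and L. Shapley. Potential games. \emph{Games and Economic Behavior}, 14, 1996.
\bibitem{monteiro} P. K. Monteiro and F. H. Page. Uniform payoff security and Nash equilibrium in compact games. \emph{Journal of Economic Theory}, 134, 2007.
\bibitem{novshek} W. Novshek. On the existence of Cournot equilibrium. \emph{Review of Economic Studies}, 52, 1985.
\bibitem{reny} P. Reny. On the existence of pure and mixed strategy Nash equilibria in discontinuous games. \emph{Econometrica}, 67, 1999.
\bibitem{selten} R. Selten. \emph{Preispolitik der Mehrproduktenunternehmung in der statischen Theorie}. Springer, 1970.
\bibitem{tmtb} B. Taitler, O. Madmon, M. Tennenholtz, and O. Ben-Porat. Data sharing with a generative AI competitor. arXiv:2505.12386, 2025.
\bibitem{tsoy} N. Tsoy and N. Konstantinov. Strategic data sharing between competitors. In \emph{NeurIPS}, 2023.
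\end{thebibliography}

\appendix

\section{Additional Traffic Functions}\label{app:traffic}

This appendix goes beyond the admissible class and is not used in the other proofs. Call a second stage \emph{monotone} if it leaves firm $i$ the expected traffic $y_i(1-\Lambda(Y))$, where $\Lambda:[0,1]\to[0,1]$ is nondecreasing and left-continuous. The firms' normalized payoffs are then $u_i=y_i(a_i-\Lambda(Y))$. Here are three examples, with ties always broken toward the smallest purchase.

\paragraph{Private expert cost}
Let $T$ be admissible, and let $\kappa$ be drawn from a known distribution and observed only by GenAI. Then $\Lambda(Y)=\lambda(Y)\Pr[\kappa<\lambda(Y)]$.

\paragraph{Arbitrary returns and costs}
Let $T=Y(1-g(x))$, where $g:[0,1]\to[0,1]$ is continuous and nondecreasing, and let expert data have a continuous cost $C(x)$. GenAI buys the smallest maximizer $x^\star(Y)$ of $r^gYg(x)-C(x)$ on $[0,Y]$. A purchase that strictly beats all smaller ones still does so at larger $Y$, so $x^\star$ is nondecreasing. Its left limit at $Y$ is a maximizer by the maximum theorem, and so equals $x^\star(Y)$ by minimality. Hence we can take $\Lambda=g\circ x^\star$.

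\paragraph{Several platforms}
Let $k$ platforms, with cost-to-reward ratios $\kappa_1\le\dots\le\kappa_k$, all receive the shared data and simultaneously choose pure purchases $x_j\in[0,Y]$. Platform $j$ obtains each withheld item independently with probability $x_j$. A user picks uniformly among the platforms that hold her item, and visits its owner if there are none. Utilities are linear in a platform's own purchase, so $x_j\in\{0,Y\}$. For $Y>0$, each of $\ell$ buyers gains the traffic $e_\ell(Y)=(1-(1-Y)^\ell)/\ell$, which is nonincreasing in $\ell$. Put $\ell(Y)=|\{j:e_j(Y)>\kappa_j\}|$. It is an equilibrium for the first $\ell(Y)$ platforms to buy. As in entry games \cite{berry}, the number of buyers is unique. Indeed, in an equilibrium with $\ell$ buyers, some buyer has index at least $\ell$ (if $\ell\ge1$) and some nonbuyer has index at most $\ell+1$ (if $\ell<k$). These give $e_\ell>\kappa_\ell$ and $e_{\ell+1}\le\kappa_{\ell+1}$, respectively. Thus $\Lambda(Y)=1-(1-Y)^{\ell(Y)}$, which is nondecreasing and left-continuous.

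\begin{proposition}\label{prop:general}
Consider any monotone second stage. For $Y'\in[0,1]\setminus\{Y\}$ with $\Lambda(Y')<a_i$, let
\[
\beta_i(Y,Y')=\frac{(Y'-Y)(a_i-\Lambda(Y'))}{\Lambda(Y')-\Lambda(Y)},
\]
read as $+\infty$ when the denominator vanishes.
\begin{enumerate}
\item A profile $y$ is a pure equilibrium if and only if $y_i=0$ whenever $a_i<\Lambda(Y)$, and every other firm satisfies
\[
\sup_{Y'>Y}\min\{w_i-(Y'-Y),\ \beta_i(Y,Y')\}\le y_i\le\inf_{Y'<Y}\beta_i(Y,Y').
\]
Here $Y'$ ranges over the points where $\beta_i$ is defined, and an empty range imposes no constraint.
\item If all margins are equal, there is a pure equilibrium of the form $y_i=\min\{w_i,\tau\}$ for some $\tau\ge0$.
\item A mixed equilibrium always exists.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) If $a_i<\Lambda(Y)$, then $y_i>0$ gives a negative payoff, while from $y_i=0$ every deviation gives a negative payoff. Otherwise the current payoff is nonnegative, so only totals $Y'$ with $\Lambda(Y')<a_i$ can be profitable. Moving the total to such a $Y'$ gains
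\[
(Y'-Y)(a_i-\Lambda(Y'))-y_i(\Lambda(Y')-\Lambda(Y)).
\]
For $Y'<Y$, this is positive exactly when $y_i>\beta_i$. The new payoff is then positive, so the new action is positive and the move is feasible. For $Y'>Y$, the gain is positive exactly when $y_i<\beta_i$, and the move is feasible exactly when $y_i\le w_i-(Y'-Y)$. By left-continuity a profitable move stays profitable when $Y'$ is lowered slightly, so the last inequality may be taken to be strict.

(2) We use the ordinal potential for Cournot games of \cite{monderer}. If $a\le\Lambda(Y)$ for all $Y>0$, take $\tau=0$. Otherwise $\Phi(y)=(a-\Lambda(Y))\prod_i y_i$ is upper semicontinuous and has a positive maximum. A maximizer is an equilibrium, because $u_i=\Phi/\prod_{j\ne i}y_j$. If it had $y_i<\min\{w_i,y_j\}$ for some $i,j$, moving a little mass from $j$ to $i$ would increase $\Phi$. So it has the stated form, with $\tau=\max_j y_j$.

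(3) We use the following result \cite{monteiro,reny}. A game with compact metric action spaces and bounded Borel payoffs has a mixed equilibrium if the sum of the payoffs is upper semicontinuous and the game is uniformly payoff secure. The latter means that for all $i$, $y_i$ and $\varepsilon>0$ there is $\bar y_i$ such that every $y_{-i}$ has a neighborhood on which $u_i(\bar y_i,\cdot)\ge u_i(y_i,y_{-i})-\varepsilon$. Here each $u_i$ is upper semicontinuous. The action $\bar y_i=(y_i-\delta)_+$ secures $u_i(y)-\delta(|a_i|+1)$ as long as the others' total moves by less than $\delta$.
\end{proof}

\section{Complete Equilibrium Analysis}\label{app:eq}

We prove Theorem~\ref{thm:main}. Note first that $\lambda(K)>0$. This follows from strict monotonicity if $K>0$, and from $\lambda(0)\ge\kappa$ if $K=0$. Also $\lambda'(Y)>0$ for $Y>0$. Call firm $i$ \emph{tempted} if $a_i>\lambda(K)$, and let
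\[
\varphi_i(y,Y)=a_i-\lambda(Y)-y\lambda'(Y).
\]
The function $d\mapsto(y+d)(a_i-\lambda(Y+d))$ has derivative $\varphi_i(y+d,Y+d)$, so it is strictly concave where $y+d\ge0$ and $Y+d\ge0$. For $Y>0$ and $y\in[0,w_i]$, the first-order condition for $d=0$ to maximize it subject to $y+d\in[0,w_i]$ is exactly $y=b_i(Y)$.

\paragraph{A single firm's problem}
Define
\[
G_i(Y)=a_i(Y-K)-b_i(Y)\lambda(Y),\qquad \Gamma_i(y,d)=a_id-(y+d)\lambda(K+d).
\]
For $d>0$, $\Gamma_i(y,d)$ is the gain from withholding $d$ more units when firm $i$ withholds $y$ and the total is $K$.

\begin{lemma}\label{lem:G}
If $a_i>0$, then $G_i$ is strictly increasing on $[K,\infty)$ and has a unique zero $Z_i$ there. A tempted firm has $Z_i>K$ and
\[
L_i=b_i(Z_i)\bigl(1-\lambda(Z_i)/a_i\bigr)\in(0,w_i).
\]
Every other firm has $Z_i=K$ and $L_i=b_i(K)=0$.
\end{lemma}

\begin{proof}
Let $a_i>0$ and $K\le Y<Y'$. Since $b_i$ is nonincreasing and $\lambda$ is convex,
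\begin{align*}
b_i(Y')\lambda(Y')-b_i(Y)\lambda(Y)&\le b_i(Y')\lambda'(Y')(Y'-Y)\\
&\le(a_i-\lambda(Y'))_+(Y'-Y)<a_i(Y'-Y).
\end{align*}
So $G_i$ is strictly increasing. It is continuous, $G_i(K)\le0$, and it is positive for large $Y$, where $b_i$ vanishes. A firm that is not tempted has $b_i(K)=0$, which gives the last claim. A tempted firm has $b_i(K)>0$, so $G_i(K)<0$ and $Z_i>K$. By \eqref{eq:Z} we then have $b_i(Z_i)>0$, and hence $0<\lambda(Z_i)<a_i$. Substituting \eqref{eq:Z} into the definition of $L_i$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:L}
Let $y\in[0,w_i]$. Then $\Gamma_i(y,d)\le0$ for all $d\in[0,w_i-y]$ if and only if $y\ge L_i$.
\end{lemma}

\begin{proof}
If the firm is not tempted, then $\Gamma_i\le0$ and $L_i=0$. Otherwise let $d_i=Z_i-K>0$. Since $L_i+d_i=b_i(K+d_i)$, the point $d_i$ maximizes the concave function $\Gamma_i(L_i,\cdot)$ on $[0,w_i-L_i]$. The maximum is $G_i(Z_i)=0$. Now $\Gamma_i$ is strictly decreasing in $y$, and the range of $d$ shrinks as $y$ grows. So the inequality holds for $y\ge L_i$, and it fails at $d=d_i$ for $y<L_i$.
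\end{proof}

\paragraph{Pure equilibria (part 1)}
Fix a profile $y$ and consider three cases.

If $Y<K$, the payoff of firm $i$ from an action $y_i'$ is at most $a_iy_i'$, with equality near $y_i$. So $y_i$ is a best response exactly when it maximizes $a_iy_i'$ on $[0,w_i]$. This gives the slack form.

If $Y=K$, a firm with $a_i<0$ must play its strictly dominant action $0$, and it has $L_i=0$. A firm with $a_i\ge0$ cannot gain by withholding less. By Lemma~\ref{lem:L}, it cannot gain by withholding more exactly when $y_i\ge L_i$. This gives the deterrence form.

If $Y>K$, concavity shows that $y_i$ is optimal among the actions that keep the total above $K$ exactly when $y_i=b_i(Y)$. Imposing this for all $i$ forces $Y=Y^C$. A firm with $a_i\le0$ then has $y_i=0$ and no other deviation, and $Z_i=K<Y$. For a firm with $a_i>0$, the best remaining deviation is to $y_i-(Y-K)$, and it gains
\[
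a_i\bigl(y_i-(Y-K)\bigr)-y_i\bigl(a_i-\lambda(Y)\bigr)=-G_i(Y).
\]
If $y_i<Y-K$, this deviation is infeasible, but the expression is negative anyway because $y_i(a_i-\lambda(Y))\ge0$. By Lemma~\ref{lem:G}, the action $b_i(Y)$ is thus a best response exactly when $Y\ge Z_i$. This gives the completion form.

\paragraph{Existence of pure equilibria (part 2)}
Let $\hat y_i=w_i\mathbf 1[a_i>0]$, so that $L_i\le\hat y_i$. Every slack or deterrence equilibrium has $y_i\ge L_i$ for all $i$, and so requires $\sum_iL_i\le K$. Conversely, let $\sum_iL_i\le K$. If $\sum_i\hat y_i\le K$, then $\hat y$ is such an equilibrium. Otherwise the segment from $(L_i)_i$ to $\hat y$ contains a deterrence equilibrium.

If instead $\sum_iL_i>K$, then some firm is tempted, so $Z>K$. A completion equilibrium then exists exactly when $Y^C\ge Z$. This proves part 2.

The inequality $Y^C<Z$ is equivalent to $\sum_ib_i(Z)<Z$. For any $p$ with $Z_p=Z$ we have $b_p(Z)=L_p+Z-K$. Hence \eqref{eq:none} is equivalent to
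\begin{equation}\label{eq:gap}
L_p+\sum_{j\ne p}b_j(Z)<K<L_p+\sum_{j\ne p}L_j .
\end{equation}

\paragraph{One randomizing firm (part 3)}
Assume \eqref{eq:gap} and let $D=Z-K>0$. Suppose that firm $j\ne p$ withholds $y$, and that the total is $K$ with probability $1-q$ and $Z$ with probability $q$. If $j$ moves to $y+d\in[0,w_j]$, its expected payoff is
\begin{equation}\label{eq:psi}
\psi(d)=(y+d)\cdot\begin{cases}
a_j&\text{if }d\le-D,\\
a_j-q\lambda(Z+d)&\text{if }-D<d\le0,\\
a_j-q\lambda(Z+d)-(1-q)\lambda(K+d)&\text{if }d>0.
\end{cases}
\end{equation}
For $d>0$ we have $\psi(d)-\psi(0)=(1-q)\Gamma_j(y,d)+q\Delta_j(y,d)$, where
\[
\Delta_j(y,d)=(y+d)(a_j-\lambda(Z+d))-y(a_j-\lambda(Z)).
\]

\emph{Step 1: reservation levels under risk.} For $q\in[0,1)$ and $y\in[0,w_j]$, let
\[
M_j(q,y)=\max_{0\le d\le w_j-y}\bigl\{(1-q)\Gamma_j(y,d)+q\Delta_j(y,d)\bigr\}.
\]
This function is continuous. It is strictly decreasing in $y$, because $\partial_y\Gamma_j\le-\lambda(K)<0$, $\partial_y\Delta_j\le0$, and the range of $d$ shrinks. Taking $d=0$ gives $M_j(q,0)\ge0$, and $M_j(q,w_j)=-(1-q)w_j\lambda(K)<0$. So $M_j(q,\cdot)$ has a unique zero $y_j(q)$. The map $q\mapsto y_j(q)$ has a closed graph and values in a compact interval, so it is continuous on $[0,1)$. By Lemma~\ref{lem:L}, $y_j(0)=L_j$.

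\emph{Step 2: an upper bound.} We claim that
\begin{equation}\label{eq:upper}
y_j(q)\le b_j(Z_j).
\end{equation}
Write $t=b_j(Z_j)$. It suffices to show that $M_j(q,t)\le0$. Since $t\ge L_j$, Lemma~\ref{lem:L} gives $\Gamma_j(t,\cdot)\le0$ on $[0,w_j-t]$. If $t=w_j$, only $d=0$ is allowed, and $\Delta_j(t,0)=0$. Otherwise $Z\ge Z_j$ gives $b_j(Z)\le t<w_j$, so $\varphi_j(t,Z)\le0$. The concave function $\Delta_j(t,\cdot)$ then starts at $0$ with nonpositive slope, so it is nonpositive. This proves \eqref{eq:upper}.

\emph{Step 3: a marginal inequality.} Suppose that $y=y_j(q)>0$. The concave function of $d$ in the definition of $M_j(q,y)$ is negative at $d=0$ and has maximum $0$. So its slope at $0$ is positive:
\begin{equation}\label{eq:slope}
(1-q)\varphi_j(y,K)+q\varphi_j(y,Z)>0 .
\end{equation}
Any positive limit point $\bar y$ of $y_j(q)$ as $q\to1$ therefore has $\varphi_j(\bar y,Z)\ge0$ and $\bar y\le w_j$. Hence $\limsup_{q\to1}y_j(q)\le b_j(Z)$.

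\emph{Step 4: the choice of $q$.} The function $S(q)=L_p+\sum_{j\ne p}y_j(q)$ is continuous on $[0,1)$. By \eqref{eq:gap} and Steps 1 and 3, $S(0)>K$ and $\limsup_{q\to1}S(q)<K$. Fix $q\in(0,1)$ with $S(q)=K$. Let each $j\ne p$ play $y_j(q)$, and let $p$ play $L_p$ and $L_p+D=b_p(Z)$ with probabilities $1-q$ and $q$. The resulting totals are $K$ and $Z$.

\emph{Step 5: no firm deviates.} Firm $p$ is tempted. By the case analysis in part 1, $L_p$ is a best response at the total $K$, and $b_p(Z)$ is a best response at the total $Z=Z_p$.

Now let $j\ne p$ and $y=y_j(q)$. No $d>0$ is profitable, since $M_j(q,y)=0$. If $y=0$, there is no other deviation. Let $y>0$. Then $j$ is tempted, by \eqref{eq:upper} and Lemma~\ref{lem:G}. The middle piece of \eqref{eq:psi} is concave, and its slope at $0$ is
\[
(1-q)a_j+q\varphi_j(y,Z)\ge(1-q)\varphi_j(y,K)+q\varphi_j(y,Z)>0
\]
by \eqref{eq:slope}. So $\psi(d)\le\psi(0)$ for all feasible $d\in(-D,0]$.

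Deviations with $d\le-D$ exist only if $y\ge D$, and they earn at most $a_j(y-D)$. Let $d_j=Z_j-K$, which lies in $(0,D]$ by the choice of $p$. Then $d_j-D$ is a feasible point of the middle piece. By \eqref{eq:upper}, $y-D+d_j\le y\le b_j(Z_j)$. Using \eqref{eq:Z}, we obtain
\begin{align*}
\psi(0)\ge\psi(d_j-D)&=(y-D+d_j)\bigl(a_j-q\lambda(Z_j)\bigr)\\
&\ge a_j(y-D)+a_jd_j-b_j(Z_j)\lambda(Z_j)=a_j(y-D).
\end{align*}
No deviation is profitable, and Theorem~\ref{thm:main} is proved. \qed

\section{Omitted Proofs (Sections \ref{sec:econ} and \ref{sec:sens})}\label{app:omitted}

In the baseline with $\kappa<1$, we have $K=\kappa$ and $b_i(Y)=\min\{w_i,(a_i-Y)_+\}$.

\subsection{Proof of Proposition~\ref{prop:costly}}

(1) By Theorem~\ref{thm:main} and Lemma~\ref{lem:G}, no sharing is an SPE exactly when $b_i(1)=w_i$ and $G_i(1)\ge0$ for all $i$. These conditions read $a_i\ge1+w_i$ and $a_i(1-\kappa)\ge w_i$.

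(2) Let $a\le\kappa/(1-\kappa)$ and $y_i=\kappa w_i$, so that $Y=K$. For $0\le d\le(1-\kappa)w_i$ we have $y_i+d\ge d/(1-\kappa)$, and therefore
\[
(y_i+d)(\kappa+d)\ge\frac{\kappa d}{1-\kappa}\ge ad .
\]
By Lemma~\ref{lem:L}, $y_i\ge L_i$, so $y$ is a deterrence SPE.

For the last claim, let $\bar w=\max_iw_i$ and take any SPE. At a realized profile $y$, switching to $w_i$ would give firm $i$ at least $w_i(a-Y-\alpha_i)$. Summing the equilibrium inequalities and using $\sum_iw_i\alpha_i\le\bar w(1-Y)$ gives $\mathbb E[\Psi(Y)]\le0$, where
\[
\Psi(Y)=a-Y-\bar w(1-Y)-Y\bigl(a-Y\mathbf 1[Y>\kappa]\bigr).
\]
This equals $(1-Y)(a-\bar w-Y)$ for $Y>\kappa$, and $(1-Y)\bigl(a-\bar w-\frac Y{1-Y}\bigr)$ for $Y\le\kappa$. By the hypothesis, $\Psi>0$ on $[0,1)$, and $\Psi(1)=0$. So $Y=1$ almost surely. \qed

\subsection{Proof of Proposition~\ref{prop:pareto}}

If a completion SPE exists, then $Y^C\ge Z_i$ for all $i$. In any deterrence SPE, Lemma~\ref{lem:G} gives
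\[
u_i=a_iy_i\ge a_iL_i=b_i(Z_i)(a_i-\lambda(Z_i))_+\ge b_i(Y^C)(a_i-\lambda(Y^C))_+ ,
\]
and the last expression is firm $i$'s completion payoff.

In the baseline without sharing, GenAI buys $x=1$, so $U_i=0$ and $V=r^g-c$. In any SPE we have $U_i\ge0$, because firm $i$ can share nothing. In a deterrence SPE, $V=(1-\kappa)r^g-\sum_im_i\alpha_i=r^g-c-\sum_im_i\alpha_i$. \qed

\subsection{Proof of Proposition~\ref{prop:price}}

All firms have the same reservation level $L$, so a deterrence SPE exists exactly when $L\le\kappa/n$. By Lemma~\ref{lem:L}, this means that
\[
a\le\frac{(\kappa/n+d)(\kappa+d)}d=\kappa+\frac\kappa n+d+\frac{\kappa^2}{nd}\qquad\text{for all }d\in\Bigl(0,\frac{1-\kappa}n\Bigr].
\]
The right side is smallest at $d=\min\{\kappa/\sqrt n,\ (1-\kappa)/n\}$, where it equals $A_D$.

Next, $Y^C=\min\{1,\ na/(n+1)\}$ and $b_i(Y^C)=Y^C/n$. By Lemma~\ref{lem:G}, a completion SPE exists exactly when $a(Y^C-\kappa)\ge(Y^C)^2/n$, an inequality that itself implies $Y^C>\kappa$. For $a\le1+1/n$ it reads $a\ge\kappa(1+1/n)^2$, and for $a\ge1+1/n$ it reads $a\ge1/(n(1-\kappa))$. Both thresholds are at most $1+1/n$ if $\kappa\le n/(n+1)$, and both exceed $1+1/n$ otherwise. This gives $A_C$. \qed

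\subsection{Proof of Proposition~\ref{prop:two}}

For a tempted firm, \eqref{eq:Z} gives $b_i(Z_i)=a_i-a_i\kappa/Z_i$. Also $0<b_i(Z_i)\le a_i-Z_i$, with equality on the right if $a_i\le w_i$. Together with the AM--GM inequality, this yields
\begin{equation}\label{eq:closed}
Z_i\le\sqrt{a_i\kappa},\qquad L_i=a_i+\kappa-Z_i-\frac{a_i\kappa}{Z_i}\le\theta_i^2 ,
\end{equation}
and both are equalities if $a_i\le w_i$.

Suppose that there is no pure SPE. By \eqref{eq:gap}, some $j\ne p$ has $L_j>b_j(Z)$. Then $j$ is tempted, as is $p$. Moreover $b_j(Z)<w_j$, so $b_j(Z)\ge a_j-Z$. Hence
\[
\theta_j^2\ge L_j>a_j-Z\ge(\theta_j+\sqrt\kappa)^2-\sqrt\kappa\,(\theta_p+\sqrt\kappa)=\theta_j^2+\sqrt\kappa\,(2\theta_j-\theta_p).
\]
Thus $\theta_p>2\theta_j$, which proves the first claim.

For the converse, take $w_i=1/n$, $a_1=\kappa(1+\rho\tau)^2$ and $a_j=\kappa(1+\tau)^2$ for $j\ge2$. Here $\tau>0$ is chosen below, and $\kappa$ is then taken so small that $a_1\le1/n$. These margins arise from any common price $m>0$ and the rewards $r_i^f=m/(1-a_i)$. We have $\theta_1/\theta_j=\rho$. By the equality case of \eqref{eq:closed}, $p=1$ and $Z=\kappa(1+\rho\tau)$. After division by $\kappa$, condition \eqref{eq:gap} becomes
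\[
\rho^2\tau^2+(n-1)\bigl(\tau^2-(\rho-2)\tau\bigr)_+<1<(\rho^2+n-1)\tau^2 .
\]
At $\tau=(\rho^2+n-1)^{-1/2}$ the right expression equals $1$, and the left one is smaller because $\rho>2$. A slightly larger $\tau$ satisfies both inequalities. \qed

\subsection{Proof of Proposition~\ref{prop:convex}}

We first use a piecewise linear loss rate and then smooth it. Let
\[
\pi(z)=\max\Bigl\{568-8z,\ 199-z,\ \frac{299-z}2\Bigr\},\qquad\lambda(Y)=1-\frac{\pi(100Y)}{600},
\]
and $T(1-Y,x)=Y-x\lambda(Y)$. The function $\lambda$ is strictly increasing with values in $(0,1)$, and $\pi$ has kinks at $369/7$ and $99$. Take $\kappa=1/20<\lambda(0)$, so that GenAI always completes its dataset. Let $w=(0.98,0.02)$, $a_1=1$ and $a_2=1-101/600$. Write $s=100y_1\in[0,98]$ and $t=100y_2\in[0,2]$. Up to a positive factor, the payoffs are $s\,\pi(s+t)$ and $t\,(\pi(s+t)-101)$.

Firm 1's payoff is the maximum of three concave quadratics in $s$. The first peaks at $(71-t)/2$ with value $2(71-t)^2$, and the other two increase on $[0,98]$. The difference $2(71-t)^2-98\,\pi(98+t)$ is strictly decreasing on $[0,2]$ and vanishes at $t=1$. So firm 1's best response is $(71-t)/2$ for $t<1$ and $98$ for $t>1$. At $t=1$ its best responses are $35$ and $98$.

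Firm 2 has a unique best response to each pure $s$. For $s\le58$, its payoff has slope at least $139-101-16>0$, so the best response is $2$. For $s>58$, its payoff is $t(98-s-t)$ while $s+t\le99$ and is negative beyond. The best response is then $\min\{2,(98-s)/2\}$.

Suppose that firm 1 does not randomize in some SPE. Then neither does firm 2, so $s\le35.5$ or $s=98$. In the first case $t=2$, to which firm 1 responds with $98$. In the second case $t=0$, to which it responds with $35.5$. Both are contradictions, so firm 1 randomizes.

Suppose that firm 2 does not randomize. Then $t=1$, and firm 1 gives positive probability to both $35$ and $98$. The function $\pi$ is differentiable at $36$ and has a convex kink at $99$. So at $t=1$, the right derivative of firm 2's expected payoff exceeds its left derivative. This is impossible at an interior maximum. Hence both firms randomize in every SPE.

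Finally, choose smooth, strictly increasing functions $\lambda_k:[0,1]\to(\kappa,1)$ that converge uniformly to $\lambda$, and define their traffic functions in the same way. The firms' payoffs are continuous and converge uniformly. Suppose that each $\lambda_k$ admitted an SPE in which some firm does not randomize. Along a subsequence this is the same firm, and the strategies converge weakly. The limit is an equilibrium for $\lambda$ in which that firm does not randomize, a contradiction. So some $\lambda_k$ gives the required instance. \qed

\end{document}
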